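# Certifying Contextual Override: Gradient Stability Is Equivalent to Additive Mediation

Claude

*Autonomous unpublished manuscript*

## Abstract

Misleading context can turn a language model away from an answer it knows. Mechanistic accounts of this effect give each component a score and prune the highest scorers. The score is justified by assuming that the model's gradient is nearly constant, which makes the model effectively linear. We determine what holds when the gradient is only Lipschitz. At every state of any such model, there is one probability vector on the components that bounds the effect of *every* joint intervention. The bound is independent of the architecture and of the number of components, and its logarithmic modulus is optimal. The converse also holds: a behavior that admits such weights is realized by a model with stable gradients. Quantitatively, *the least stability constant of any model computing a partial Boolean function is, up to constant factors, one plus the logarithm of its classical adversary bound*. We deduce sharp laws for the number of repetitions that any architecture can resist, for the accuracy with which $M$ backward passes determine all exact patching effects, and for the size of the core that governs random ablations. The main proof hides an intervention in a critical branching diffusion and bounds the cost of doing so with Grothendieck's inequality.

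## 1 Introduction

A language model that answers a question correctly can often be made to answer it wrongly by adding misleading evidence to the prompt. Hu et al. (2026a) call this *contextual override* and study it as a mediation problem. They strengthen the evidence by repeating it, score each head and neuron by gradient times displacement, and prune the components with the largest scores. A small pruned set often restores the correct answer, whereas a random set of the same size does not.

This procedure assigns one number to each component and uses those numbers to reason about large interventions on many components at once. Its theoretical support is an assumption that the gradient is approximately constant (their Assumption 3.2). That assumption excludes the thresholds and interactions that make attribution difficult. It leaves a basic question open: *When does one weight per component control every intervention on a nonlinear model?*

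Taylor's theorem does not answer this question. In the maximum norm over components, its remainder bound is the same for ablating one component as for ablating all of them. Summing individual effects does not answer it either, since components with no individual effect can have a large joint effect.

We show that the right condition is a bound on how fast the gradient changes. The bound need not be small, and nothing is assumed about the architecture. The resulting weights are generally not those given by the gradient. Our contributions are as follows.

- **Mediation Certificates.** If the gradient has Lipschitz constant $\beta$, then each state has a probability vector $\mu$ such that any intervention on any set $S$ deviates from its first-order prediction by at most $C\beta/\log(e^2/\mu(S))$. This rate is optimal (Theorem 3.4).
- **An Exact Characterization.** A behavior admits such weights if and only if it can be approximated with stable gradients. For binary decisions, we determine the least possible stability constant up to constant factors (Theorem 3.6).
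- **Sharp Laws for Override.** Let $\kappa$ bound the gradient and its Lipschitz constant. An order-invariant model can resist $\exp(\Theta(\kappa/\varepsilon))$ repetitions with margin $\varepsilon$, and no more. The minimax error for all exact patching effects after $M$ backward passes is $\Theta(\beta/\log M)$ until $M$ is comparable to the number of components. Random ablations are governed by a core of worst-case size $\exp\exp(\Theta(\kappa/\varepsilon))$, however large the model is.

## 2 Related Work

**Mediation and Attribution Patching.** Indirect effects (Pearl, 2001) were applied to language models by Vig et al. (2020), and attribution patching approximates them to first order (Nanda, 2023; Kramár et al., 2024). Zhang and Wang (2026) add a second-order correction under local third-order smoothness. Li et al. (2026) bound the selection of evidence-mediating heads under assumptions of bounded attribution mismatch and weak submodularity. Bilodeau et al. (2024) show that standard attribution rules can fail to predict counterfactual behavior. We ask when any additive weighting controls all finite interventions.

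**Repetition and Attention Dilution.** Bounded softmax logits limit the influence of individual tokens (Hahn, 2020; Veličković et al., 2025). Representations converge under repetition (Yona et al., 2025; Hu et al., 2026a,b), and Xiang (2026) gives a rate at which a fixed prefix is forgotten. These arguments use the form of the softmax layer. Our bounds are slower, but they hold for every smooth architecture and are optimal in that class.

**Smoothness in the Maximum Norm.** For quadratic functions of scalar variables, a controlling measure is supplied by Grothendieck's theorem (see Pisier, 2012). Beyond polynomials, the closest work is that of Wells (1969), Hájek (1998) and Choi et al. (2013) on smooth functions on $c_0$ and $C(K)$ and their weak sequential continuity. Hájek's lemma shows that only boundedly many *disjoint* interventions can each have a large effect. Theorem 3.4 handles arbitrarily overlapping interventions with one measure. Kalton and Roberts (1983) pass from disjoint families to a measure for subadditive set functions, but intervention effects are not subadditive. Logarithmic lower bounds for smoothing the maximum function appear in Epasto et al. (2020) and Samakhoana and Grimmer (2025). Theorem 3.6 treats every partial Boolean function and requires no convexity.

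**Adversary Bounds.** The classical adversary bound comes from query complexity (Aaronson, 2006; Laplante and Magniez, 2008). Anshu et al. (2021) show that it is quadratically related to the positive quantum adversary bound and at most quadratic in approximate degree. Lovett and Zhang (2023) study fractional certificates for bounded low-degree polynomials. We replace a degree bound with two bounded derivatives, and prove a matching converse.

## 3 Gradient Stability and Additive Mediation

This section states the certificate theorem, its converse, and an optimal estimator of exact mediated effects. Proofs are in Appendix A. Throughout, $C$ denotes a positive universal constant whose value may change between occurrences.

### 3.1 Problem Setup and Notation

There are $n$ **sites**. Site $c$ takes values in a compact convex set $K_c$ of diameter at most one, inside a finite-dimensional Euclidean space $H_c$. A **state** is a point of $K=\prod_cK_c$, and $\|h\|=\max_c|h_c|$. The **answer-shift metric** $g$ is a real $C^2$ function on a neighborhood of $K$. The motivating example is the logit of the wrong answer minus the logit of the correct one. We use two kinds of sites.

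*Component gates.* Let $K_c=[0,1]$. During the forward pass, replace the output $O_c$ of component $c$ by $(1-s_c)O_c+s_cO_c^{\rm ref}$. If the prompt is clean and $O_c^{\rm ref}$ is the output under repeated evidence, then $\partial_cg(0)$ is the score of Hu et al. (2026a) anchored at the clean prompt. The exact natural indirect effect is $g(e_c)-g(0)$. If instead the prompt contains the evidence and $O_c^{\rm ref}=0$, then $g(1_S)$ is the output after pruning $S$.

*Context slots.* Each site holds an embedded token or fixed-length passage, and $K_c$ is the rescaled convex hull of the possible embeddings.

**Definition 3.1 (Gradient Stability).** Set
$$
L(g)=\sup_{u\in K}\sum_c|\nabla_cg(u)|,\qquad
\beta(g)=\sup_{u\in K}\ \sup_{\|h\|,\|h'\|\le1}|\nabla^2g(u)[h,h']|,
$$
and call $\kappa(g)=L(g)+\beta(g)$ the *stability constant*.

Thus $\sum_c|\nabla_cg(u)-\nabla_cg(v)|\le\beta\|u-v\|$, and a constant gradient has $\beta=0$. This normalization is the one in which standard models remain bounded as the context grows.

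**Proposition 3.2.** *Fix the weights of a softmax transformer whose position-wise maps, including normalization, are $C^2$. With any attention masks, additive position biases and rotary embeddings, its stability constant on context slots is bounded independently of the number of slots.*

### 3.2 Mediation Certificates for Continuous Interventions

The error of the first-order score at $u$ is
$$
R_u(v)=g(v)-g(u)-\sum_c\langle\nabla_cg(u),v_c-u_c\rangle .
$$
Define $\omega(t)=1/\log(e^2/t)$ for $0<t\le1$, and $\omega(0)=0$. This function is increasing and concave, and $t\le2\omega(t)$.

The main estimate concerns random interventions that move each site little on average. No independence is assumed.

**Lemma 3.3 (Spread Interventions).** *Let $u\in K$ and $p\in[0,1]$. If a random state $V$ satisfies $\mathbb E|V_c-u_c|\le p$ for every $c$, then*
$$
\mathbb E|R_u(V)|\le C\beta(g)\,\omega(p).
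$$

To prove it, we overlay weak copies of all possible interventions and let their strengths follow a critical branching diffusion. This is the continuum version of randomly duplicating and deleting pieces of evidence. After a short time, one extra intervention at full strength is statistically hidden. Grothendieck's inequality shows that the diffusion barely changes the expected output, however the interventions overlap.

Duality turns this average bound into a bound for every intervention.

**Theorem 3.4 (Mediation Certificate).** *For every $g$ and every $u\in K$, there is a probability vector $\mu_u$ on the sites with the following property. Writing $d_u(v)=\sum_c\mu_u(c)|v_c-u_c|$, every $v\in K$ satisfies*
$$
|R_u(v)|\le C\beta(g)\,\omega(d_u(v)),\qquad
|g(v)-g(u)|\le C\kappa(g)\,\omega(d_u(v)).\tag{1}
$$
*In neither inequality can $\omega$ be replaced by a nondecreasing function that is $o(\omega(t))$ as $t\to0$.*

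The certificate has the same shape as the mediated-effect score: a relevance weight times a displacement, summed over components. Its weights are fixed before the intervention is chosen. If $v$ differs from $u$ only on $S$, then $d_u(v)\le\mu_u(S)$, whatever values in $K$ are substituted.

### 3.3 Exact Characterization on Discrete Inputs

Let each $K_c$ contain a finite alphabet whose letters are at distance at least $\rho\in(0,1]$ from one another. Binary gates and rescaled one-hot tokens have $\rho=1$. A **behavior** is a function $f:\mathcal D\to[0,1]$ on any set $\mathcal D$ of words over these alphabets.

**Definition 3.5 (Mediated Overlap and Stability Cost).** For $\varepsilon>0$, set
$$
\delta_\varepsilon(f)=\max_{(\mu_u)_{u\in\mathcal D}}\ \ \min_{|f(u)-f(v)|>\varepsilon}\ \ \sum_{c:\,u_c\ne v_c}\min\{\mu_u(c),\mu_v(c)\},
$$
$$
\kappa_\varepsilon(f)=\inf\{\kappa(g):\ |g-f|\le\varepsilon\text{ on }\mathcal D\}.
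$$
Each $\mu_u$ is a probability vector, and an empty minimum equals one.

The first quantity measures attributability. Whenever the output changes, the changed sites must carry weight at both inputs. The second is the best stability achievable by any model. For a nonconstant $f$ with values in $\{0,1\}$ and any $\varepsilon<1$, the number $1/\delta_\varepsilon(f)$ is the classical adversary bound $\mathrm{CAdv}(f)$ as defined by Anshu et al. (2021), with the weights normalized.

**Theorem 3.6 (Stability Equals Attributability).** *If two values of $f$ differ by more than $3\varepsilon$, then*
$$
\frac{\varepsilon}{C}\log\frac{e^2}{\delta_{3\varepsilon}(f)}\ \le\ \kappa_\varepsilon(f)\ \le\ \frac{C}{\rho^2}\log\frac{e^2}{\delta_\varepsilon(f)}.\tag{2}
$$
*The upper bound holds for every $f$. In particular, for fixed $\rho$, every nonconstant partial Boolean function satisfies*
$$
\kappa_{1/4}(f)=\Theta\big(1+\log\mathrm{CAdv}(f)\big).
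$$

Consider a family of behaviors with a growing number of sites and fixed $\rho$. By (2), its stability costs stay bounded at each accuracy exactly when its mediated overlaps stay bounded away from zero at each accuracy. In this sense, gradient stability is both necessary and sufficient for additive attribution.

### 3.4 Targeted Identification of Mediating Components

For component gates, we now estimate all exact effects $\Delta_c=g(e_c)-g(0)$ at once. A *pass* returns $g(s)$ and $\nabla g(s)$ at a chosen state. One pass gives error at most $\beta/2$, and $n+1$ passes give error zero.

Fix $m\ge2$ and $p=m^{-1/3}$. For $i\le m$, let $s^i_c=\xi^i_cU^i_c$, where the $\xi^i_c$ are Bernoulli$(p)$, the $U^i_c$ are uniform on $[0,1]$, and all are independent. Define a sparse randomized form of integrated gradients (Sundararajan et al., 2017):
$$
\widehat\Delta_c=\partial_cg(0)+\frac1{pm}\sum_{i=1}^m\xi^i_c\big(\partial_cg(s^i)-\partial_cg(0)\big).\tag{3}
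$$

**Theorem 3.7 (Optimal Estimation).** *For every $n$ and $M\ge3$, estimator (3) with $m=M-1$ uses $M$ passes and satisfies*
$$
\mathbb E\max_c|\widehat\Delta_c-\Delta_c|\le C\beta(g)/\log M.
$$
*Conversely, let $n\ge4M$ and $\beta>0$. Every adaptive randomized algorithm using $M$ passes has expected maximum error at least $\beta/(C\log M)$ on some $g$ with $\beta(g)\le\beta$.*

The number of passes needed for a given accuracy is therefore independent of the number of components. In the worst case, however, extra passes improve the one-pass score only logarithmically.

## 4 Consequences for Contextual Override

### 4.1 Override under Repeated Evidence

Take $N$ context slots with a common alphabet, and let $\bar x=(x,\dots,x)$ consist of copies of a misleading passage.

**Corollary 4.1.** *For any model with stability constant $\kappa$, the following hold.*

1. *If a random set of slots is overwritten arbitrarily, and each slot is included with probability at most $p$, then the expected absolute change from $g(\bar x)$ is at most $C\kappa\,\omega(p)$.*
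2. *At most $\exp(C\kappa/\varepsilon)$ slots can individually change the output at $\bar x$ by $\varepsilon$.*
3. *If $g$ is invariant under permutations of the slots, then the contents of any $k$ slots change the output at $\bar x$ by at most $\varepsilon$ once $N\ge k\exp(C\kappa/\varepsilon)$.*

*The exponents are optimal up to the constant $C$.*

Parts 2 and 3 are, in substance, quantitative forms of Hájek's lemma. Part 1 also covers placements of corrective evidence that pairwise intersect, such as a random line of a projective plane on the slots.

A model may protect a few privileged slots. To respond with a fixed margin to one authoritative passage that may appear anywhere among $N$ misleading ones, every architecture needs $\kappa=\Omega(\log N)$. One log-sum-exp unit attains this order.

### 4.2 A Softmax Normal Form

**Corollary 4.2.** *Suppose a model of any architecture, with stability constant $\kappa$, approximates a nonconstant Boolean behavior $f$ within $1/4$. Then $f$ is obtained by thresholding the minimum of one layer of softmax heads. These heads have additive position biases, and their content logits lie in $[0,C\kappa]$.*

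### 4.3 Shared Masks and Randomized Controls

Let $g_q$ be the gate function of question $q$ in a finite dataset, and suppose $\kappa(g_q)\le\kappa$ for all $q$.

**Corollary 4.3.** *There is one probability vector $\bar\mu$ such that every mask $S$ satisfies*
$$
\mathbb E_q|g_q(1_S)-g_q(0)|\le C\kappa\,\omega(\bar\mu(S)).
$$
*Hence random pruning at rate $p$, independent of the question, has average effect at most $C\kappa\,\omega(p)$. Moreover, one set of at most $k\exp(C\kappa/\varepsilon)$ components meets every mask of size at most $k$ whose average effect is at least $\varepsilon$.*

The weights cannot in general be shared across all states. Take $k$ address gates restricted to a binary code with relative distance $1/4$ and $2^{\Omega(k)}$ words. Add one data gate per codeword, and let $f$ return the addressed data gate. Spreading half the weight over the address and putting half on the addressed gate gives overlap at least $1/8$. Theorem 3.6 then gives a model with $\kappa=O(1)$ in which each of $2^{\Omega(k)}$ gates is decisive at some state.

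### 4.4 Structural Sparsity

**Theorem 4.4 (Sparse Core).** *Let $g$ be a gate function with $\kappa(g)\le\kappa$, let $0<\varepsilon\le\kappa$, and let $Z$ be uniform on $\{0,1\}^n$. There are a set $P$ of components and a function $\psi$ such that*
$$
|P|\le\exp\exp(C\kappa/\varepsilon),\qquad \mathbb E|g(Z)-\psi(Z_P)|\le\varepsilon .
$$
*For all sufficiently large $\kappa/\varepsilon$, some such $g$ requires $|P|\ge\exp\exp(\kappa/(C\varepsilon))$.*

The core accounts for the variation between random masks. It need not carry the total effect of the evidence, as $g(s)=n^{-1}\sum_cs_c$ shows.

## 5 Conclusion

Additive attribution does not require a nearly linear model. A Lipschitz gradient yields one weighting that controls all interventions at a state, and every behavior with such weightings can be approximated by a model with a Lipschitz gradient. The exchange rate between the two is logarithmic. The same rate determines the cost of resisting repeated evidence, the accuracy of gradient-based patching, and the size of the core governing random ablations.

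## Limitations

The results are theoretical and their constants are not optimized. They are informative when $\kappa/\varepsilon$ is small relative to $\log n$, and we claim no numerical certificates for current models. Our hypothesis concerns the whole intervention set, so stability along one evidence path does not imply it. Proposition 3.2 gives uniformity in context length, but not in width or depth. The certificate bounds the size of an effect without predicting its sign, and we give no efficient algorithm for finding it. The models in Theorem 3.6 and Corollary 4.2 may be exponentially large.

## References

- S. Aaronson. 2006. Lower bounds for local search by quantum arguments. *SIAM J. Comput.* 35.
- A. Ambainis, M. Kokainis, K. Prūsis, and J. Vihrovs. 2018. All classical adversary methods are equivalent for total functions. *STACS*.
- A. Anshu, S. Ben-David, and S. Kundu. 2021. On query-to-communication lifting for adversary bounds. *CCC*. arXiv:2012.03415.
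- B. Bilodeau, N. Jaques, P. W. Koh, and B. Kim. 2024. Impossibility theorems for feature attribution. *PNAS* 121.
- Y. S. Choi, P. Hájek, and H. J. Lee. 2013. Extensions of smooth mappings into biduals and weak continuity. *Adv. Math.* 234.
- A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. 2020. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*.
- E. Friedgut. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
- M. Hahn. 2020. Theoretical limitations of self-attention in neural sequence models. *TACL* 8.
- P. Hájek. 1998. Smooth functions on $c_0$. *Israel J. Math.* 104.
- Z. Hu, W. Luo, H. Zhang, and Z. Huang. 2026a. Tracing contextual override: Mediated causal attribution in language models.
- Z. Hu, W. Luo, Y. Fu, Y. Gan, H. Zhang, and Z. Huang. 2026b. Not all answers are contextually persuadable: Inference dynamics in large language models under contextual influence. *ICML*. arXiv:2610.04791.
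- N. J. Kalton and J. W. Roberts. 1983. Uniformly exhaustive submeasures and nearly additive set functions. *Trans. AMS* 278.
- J. Kramár, T. Lieberum, R. Shah, and N. Nanda. 2024. AtP\*: An efficient and scalable method for localizing LLM behaviour to components. arXiv:2403.00745.
- V. Kryštof. 2018. Generalized versions of Ilmanen lemma: Insertion of $C^{1,\omega}$ or $C^{1,\omega}_{\rm loc}$ functions. *Comment. Math. Univ. Carolin.* 59.
- G. Last and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge University Press.
- S. Laplante and F. Magniez. 2008. Lower bounds for randomized and quantum query complexity using Kolmogorov arguments. *SIAM J. Comput.* 38.
- J. Li, P. Khargonekar, and Y. Shen. 2026. Causal localization of evidence effects in transformers. arXiv:2610.36524.
- S. Lovett and J. Zhang. 2023. Fractional certificates for bounded functions. *ITCS*.
- N. Nanda. 2023. Attribution patching: Activation patching at industrial scale. Blog post.
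- R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.
- J. Pearl. 2001. Direct and indirect effects. *UAI*.
- G. Pisier. 2012. Grothendieck's theorem, past and present. *Bull. AMS* 49.
- D. Revuz and M. Yor. 1999. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
- T. Samakhoana and B. Grimmer. 2025. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.
- M. Sundararajan, A. Taly, and Q. Yan. 2017. Axiomatic attribution for deep networks. *ICML*.
- P. Veličković, C. Perivolaropoulos, F. Barbero, and R. Pascanu. 2025. Softmax is not enough (for sharp size generalisation). *ICML*.
- R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.
- J. Vig et al. 2020. Investigating gender bias in language models using causal mediation analysis. *NeurIPS*.
- J. Wells. 1969. Differentiable functions on $c_0$. *Bull. AMS* 75.
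- S. Xiang. 2026. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133.
- I. Yona et al. 2025. Interpreting the repeated token phenomenon in large language models. arXiv:2503.08908.
- L. Zhang and J. Wang. 2026. When attribution patching lies: Diagnosis and a second-order correction. arXiv:2606.09899.

## A Proofs

### A.1 Standard Tools

We use three published facts.

**(F1) Feller diffusion** (Revuz and Yor, 1999, Chapter XI). The nonnegative solution of $dZ_t=\sqrt{2Z_t}\,dB_t$ with $Z_0=z$ satisfies $\mathbb Ee^{-sZ_t}=\exp(-zs/(1+st))$ for $s\ge0$. Equivalently, $Z_t/t$ is a sum of Poisson$(z/t)$ many independent mean-one exponentials.

**(F2) Poisson identities** (Last and Penrose, 2017, Chapter 4). Let $\mathcal P$ be a Poisson process with finite intensity measure $\Lambda$. For bounded $\Psi$ and $r\in L^2(\Lambda)$,
$$
\mathbb E\Big[\Psi(\mathcal P)\sum_{x\in\mathcal P}r(x)\Big]=\int r(x)\,\mathbb E\Psi(\mathcal P\cup\{x\})\,d\Lambda(x),
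\qquad
\operatorname{Var}\sum_{x\in\mathcal P}r(x)=\int r^2\,d\Lambda .
$$

**(F3) Hypercontractivity** (O'Donnell, 2014, Chapter 9). A real function $G$ on the uniform Boolean cube satisfies $\sum_S3^{-|S|}\widehat G(S)^2\le(\mathbb E|G|^{4/3})^{3/2}$.

We also need Grothendieck's inequality with Euclidean blocks. The proof is the classical truncation argument (see Vershynin, 2018, Section 3.5).

**Lemma A.1.** *Let $B$ be a bilinear form on $\prod_cH_c$ with $|B(h,h')|\le\|h\|\|h'\|$. Then every finite family of vectors $a^j$ satisfies*
$$
\Big|\sum_jB(a^j,a^j)\Big|\le96\max_c\sum_j|a^j_c|^2 .
$$

*Proof.* Let $\Gamma$ be the supremum of $|\mathbb EB(\xi,\xi')|$ over random pairs with $\mathbb E|\xi_c|^2\le1$ and $\mathbb E|\xi'_c|^2\le1$ for all $c$. Expanding in blocks gives $\Gamma\le n^2<\infty$. The expectation depends only on second moments, so we may take $(\xi,\xi')$ centered and jointly Gaussian. Then $\mathbb E|\xi_c|^4\le3$.

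Write $\xi=\eta+\zeta$ with $\eta_c=\xi_c1\{|\xi_c|^2\le48\}$. We have $\mathbb E|\zeta_c|^2\le3/48=1/16$. Split $\xi'$ in the same way. The identity
$$
B(\xi,\xi')=B(\eta,\eta')+B(\zeta,\xi')+B(\eta,\zeta')
$$
gives $\Gamma\le48+\Gamma/4+\Gamma/4$, so $\Gamma\le96$. Apply this, after scaling, to $\xi=\xi'=\sum_j\sigma_ja^j$ with independent random signs $\sigma_j$. ∎

### A.2 Proof of Proposition 3.2

Call a family of maps, indexed by sequence length, *tame* if its values and first two derivatives are bounded on each maximum-norm ball, uniformly in the length. Sums and compositions of tame families are tame. So is a fixed $C^2$ map applied at every position.

At a given position, a head outputs $\mathbb E_\pi[v]$, where $\pi$ is the softmax of the scores $a_j$ plus biases, over the visible positions. Its derivative along $h$ is
$$
\mathbb E_\pi[Dv\,h]+\operatorname{Cov}_\pi(Da\,h,v).
$$
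Its second derivative is a fixed finite sum of joint cumulants under $\pi$, of order at most three. Their arguments are $v$ and the first two derivatives of $a$ and $v$. Each cumulant is bounded by a constant times the product of the supremum norms of its arguments.

Masks and biases enter only through $\pi$, and rotary maps are isometries. Hence attention is tame, and so is the model. ∎

### A.3 Proof of Lemma 3.3

Translate so that $u=0$, and write $R=R_u$ and $\beta=\beta(g)$. On $K$,
$$
|R|\le\beta/2,\qquad\sum_c|\nabla_cR|\le\beta,\qquad|\nabla^2R[h,h']|\le\beta\|h\|\|h'\|.\tag{4}
$$

We first treat finitely many states $h^1,\dots,h^J\in K$ with probabilities $\nu_j$ and supports $S_j=\{c:h^j_c\ne0\}$. Assume that $\sum_{j:\,c\in S_j}\nu_j\le p$ for every $c$. We claim that
$$
\Big|\sum_j\nu_jR(h^j)\Big|\le C\beta\,\omega(p).\tag{5}
$$
The case $p=0$ is trivial, and $p>e^{-8}$ follows from (4). Assume $0<p\le e^{-8}$.

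**Step 1. Overlaying interventions.** For strengths $w\in[0,\infty)^J$, put
$$
m_c=\sum_{j:\,c\in S_j}w_j,\qquad y_c=\sum_jw_jh^j_c,\qquad X_c(w)=e^{1-m_c}y_c .
$$
Since $me^{1-m}\le1$, the point $X_c(w)$ is a convex combination of $0$ and the $h^j_c$. Thus $X(w)\in K$. Also $X(0)=0$, $X(e_j)=h^j$ and $|y_c|\le m_c$. Differentiating gives
$$
\partial_jX_c=1_{c\in S_j}\,e^{1-m_c}(h^j_c-y_c),\qquad
\partial_j^2X_c=1_{c\in S_j}\,e^{1-m_c}(y_c-2h^j_c).
$$
It follows that $|\partial_jX_c|\le e\,1_{c\in S_j}$, and that
$$
\sum_jw_j|\partial_jX_c|^2\le m_c(1+m_c)^2e^{2-2m_c}\le4,\qquad
\sum_jw_j|\partial_j^2X_c|\le m_c(2+m_c)e^{1-m_c}\le4 .
$$
The two maxima occur at $m_c=1$ and $m_c=\sqrt2$.

Let $\Phi=R\circ X$. By the chain rule,
$$
\sum_jw_j\partial_j^2\Phi=\sum_jw_j\nabla^2R[\partial_jX,\partial_jX]+\sum_c\Big\langle\nabla_cR,\sum_jw_j\partial_j^2X_c\Big\rangle .
$$
Apply Lemma A.1 with $a^j=\sqrt{w_j}\,\partial_jX$ to the first sum, and (4) to the second. This gives
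$$
\Big|\sum_jw_j\partial_j^2\Phi\Big|\le384\beta+4\beta\le400\beta.\tag{6}
$$
The derivative of $X$ in direction $\nu$ has maximum norm at most $ep$. Hence, for $W>0$,
$$
|\Phi(w+W\nu)-\Phi(w)|\le e\beta Wp.\tag{7}
$$

**Step 2. Letting the strengths branch.** Run independent Feller diffusions from the coordinates of $w$, and set $P_t\Phi(w)=\mathbb E\Phi(Z_t)$. The generator is $\sum_jw_j\partial_j^2$. By (4) and (6), the local martingale in Itô's formula is bounded on $[0,t]$, so it is a martingale. Therefore
$$
|P_t\Phi(w)-\Phi(w)|\le400\beta t.\tag{8}
$$

**Step 3. Hiding one intervention.** Let $\mathcal P$ be a Poisson process on $\{1,\dots,J\}\times(0,\infty)$ with intensity $\Lambda=(W/t)\,\nu\otimes e^{-y}dy$. Put $T(\mathcal P)=t\sum_{(j,y)\in\mathcal P}y\,e_j$. By (F1), $T(\mathcal P)$ has the law of $Z_t$ started from $W\nu$.

Now start from $W\nu+e_I$, where $I\sim\nu$. By (F1), the state at time $t$ has the law of $T(\mathcal P)+tYe_I$, with $\mathcal P$, $I$ and $Y$ independent. Let $\pi_k$ be the Poisson$(1/t)$ probabilities. Then $Y$ has an atom $\pi_0$ at zero and, on $(0,\infty)$, the density
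$$
\varphi(y)=\sum_{k\ge1}\pi_k\frac{y^{k-1}e^{-y}}{(k-1)!}.
$$
Set $r(y)=(t/W)e^y\varphi(y)$, so that $r\,d\Lambda=\nu\otimes\varphi(y)dy$. We have
$$
\int r^2d\Lambda=\frac tW\sum_{k,l\ge1}\pi_k\pi_l\binom{k+l-2}{k-1}
\le\frac tW\Big(\sum_k\pi_k2^k\Big)^2=\frac tW\,e^{2/t}.
$$
Let $Q=\pi_0+\sum_{(j,y)\in\mathcal P}r(y)$. By (F2), $Q$ has mean one and variance $\int r^2d\Lambda$, and
$$
\mathbb E_IP_t\Phi(W\nu+e_I)=\mathbb E\big[\Phi(T(\mathcal P))\,Q\big].
$$
Cauchy–Schwarz and $|\Phi|\le\beta/2$ now give
$$
\big|\mathbb E_IP_t\Phi(W\nu+e_I)-P_t\Phi(W\nu)\big|\le\frac\beta2\sqrt{t/W}\,e^{1/t}.\tag{9}
$$

**Step 4. Choosing the parameters.** The left side of (5) equals $|\mathbb E\Phi(e_I)-\Phi(0)|$. Apply (7) and (8) to each of the two terms, and then apply (9). The result is the bound
$$
2e\beta Wp+800\beta t+\frac\beta2\sqrt{t/W}\,e^{1/t}.
$$
Take $W=p^{-1/2}$ and $t=8/\log(1/p)\le1$. The bound is then at most
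$$
\beta\Big(2e\,p^{1/2}+\frac{6400}{\log(1/p)}+p^{1/8}\Big),
$$
which proves (5).

**Step 5. General interventions.** Replacing some of the $h^j$ by zero preserves the hypothesis of (5). Keeping only those with $R(h^j)>0$, and then only those with $R(h^j)<0$, gives $\sum_j\nu_j|R(h^j)|\le C\beta\omega(p)$.

Let $V$ be as in the lemma. By Carathéodory's theorem, a finitely supported law has the same values of $\mathbb E|R(V)|$ and of every $\mathbb E|V_c|$. We may therefore assume that $V$ is finitely supported.

Put $V'_c=V_c1\{|V_c|>\sqrt p\}$. Then $V'\in K$ and $\Pr(V'_c\ne0)\le\sqrt p$. By (4), $|R(V)-R(V')|\le\beta\sqrt p$. Thus
$$
\mathbb E|R(V)|\le\beta\sqrt p+C\beta\,\omega(\sqrt p).
$$
The inequalities $\sqrt p\le2\omega(\sqrt p)\le4\omega(p)$ finish the proof. ∎

### A.4 Proof of Theorem 3.4

Again take $u=0$. Let $\mu^0$ be the probability vector proportional to $(|\nabla_cg(0)|)_c$, chosen arbitrarily if the gradient vanishes. If $\beta=0$, this vector suffices. Otherwise, let $C_0$ be the constant of Lemma 3.3.

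**Step 1. One scale.** For an integer $k\ge1$, let
$$
U_k=\{v\in K:\ |R(v)|\ge2C_0\beta\,\omega(e^{-k})\}.
$$
By Lemma 3.3, the compact convex hull of $\{(|v_c|)_c:v\in U_k\}$ does not meet $(-\infty,e^{-k}]^n$. A strictly separating functional must have nonnegative coefficients. Normalizing it gives a probability vector $\mu^k$ with
$$
\sum_c\mu^k(c)|v_c|>e^{-k}\quad\text{for all }v\in U_k.
$$
If $U_k$ is empty, choose $\mu^k$ arbitrarily.

**Step 2. All scales.** Set $\mu_u=\sum_{k\ge0}2^{-k-1}\mu^k$ and $d=d_u(v)$. Suppose $d\le e^{-3k}$ with $k\ge1$. Then
$$
\sum_c\mu^k(c)|v_c|\le2^{k+1}e^{-3k}\le e^{-k},
$$
so $v\notin U_k$ and $|R(v)|\le2C_0\beta/(k+2)$.

For $0<d\le e^{-3}$, take $k=\lfloor\frac13\log(1/d)\rfloor$ to obtain $|R(v)|\le6C_0\beta\omega(d)$. For $d=0$, let $k\to\infty$. For $d>e^{-3}$, use $|R|\le\beta/2$ and $\omega(d)\ge1/5$.

This proves the first inequality in (1). The second follows because the linear term is at most $L\sum_c\mu^0(c)|v_c|\le2Ld\le4L\omega(d)$ in absolute value.

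**Step 3. Sharpness.** For $n\ge2$ gates and $\tau=4\log n$, let
$$
g(s)=\frac1\tau\log\Big(\frac1n\sum_ce^{\tau s_c}\Big).\tag{10}
$$
Its gradient is a probability vector, and its Hessian is $\tau$ times a covariance. Hence $L=1$ and $\beta\le\tau$.

We have $g(0)=0$, $g(e_c)\ge3/4$ and $R_0(e_c)\ge3/4-1/n\ge1/4$ for every $c$. Any probability vector gives some site weight at most $1/n$. So a nondecreasing modulus valid in either part of (1) is at least $1/(C\log n)$ at $1/n$. ∎

### A.5 Proof of Theorem 3.6

**Lower bound.** Suppose $|g-f|\le\varepsilon$ on $\mathcal D$, and take the vectors $\mu_u$ of Theorem 3.4. Some pair $u,v$ with $|f(u)-f(v)|>3\varepsilon$ has overlap at most $\delta=\delta_{3\varepsilon}(f)$ under these vectors.

As in Ambainis et al. (2018), form a hybrid state. Let $z_c=v_c$ if $\mu_u(c)\le\mu_v(c)$, and $z_c=u_c$ otherwise. Then $d_u(z)+d_v(z)\le\delta$. By (1),
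$$
\varepsilon<|g(u)-g(v)|\le|g(u)-g(z)|+|g(z)-g(v)|\le2C\kappa(g)\,\omega(\delta).
$$

The upper bound needs two lemmas.

**Lemma A.2 (Separated Heads).** *Let $0<\delta\le1$ and $\tau=2\log(2/\delta)$. For each word $u$ and probability vector $\mu_u$, there is a smooth $D_u:\prod_cH_c\to[0,1]$ with $D_u(u)=0$. Its first and second derivatives have norms at most $C/\rho$ and $C\tau/\rho^2$ everywhere. If $(u,\mu_u)$ and $(v,\mu_v)$ have overlap at least $\delta$, then $\max\{D_u,D_v\}\ge1/2$ everywhere.*

*Proof.* Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1/4,\infty)$. Put $\theta_c(z)=\chi(|z_c-u_c|^2/\rho^2)$ and
$$
D_u(z)=\frac1\tau\log\sum_c\mu_u(c)e^{\tau\theta_c(z)}.
$$
Let $\pi(c)$ be the probability vector proportional to the summands. Then
$$
\nabla D_u[h]=\mathbb E_\pi\nabla\theta_c[h],\qquad
\nabla^2D_u[h,h']=\mathbb E_\pi\nabla^2\theta_c[h,h']+\tau\operatorname{Cov}_\pi\big(\nabla\theta_c[h],\nabla\theta_c[h']\big).
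$$
These formulas give the derivative bounds, since $\tau\ge1$.

At a site where $u_c\ne v_c$, the point $z_c$ is at distance at least $\rho/2$ from one of the two letters. So for one of the two words, say $u$, the sites with $\theta_c(z)=1$ have $\mu_u$-mass at least $\delta/2$. Then $D_u(z)\ge1+\tau^{-1}\log(\delta/2)=1/2$. ∎

The next lemma is a case of Kryštof's (2018) version of Ilmanen's insertion lemma. We include the short argument. Write $\Delta_h^2F(z)=F(z+h)+F(z-h)-2F(z)$.

**Lemma A.3 (Insertion).** *Let $F_-\le F_+$ be functions on $\prod_cH_c$. Suppose that $F_-$ is $\ell$-Lipschitz, and that $\Delta_h^2F_-\ge-b\|h\|^2$ and $\Delta_h^2F_+\le b\|h\|^2$ for all $h$. Then for each $\eta>0$ there is a smooth $g$ with $F_--\eta\le g\le F_++\eta$ and $\kappa(g)\le\ell+2b$.*

*Proof.* Let $\mathcal S$ consist of the $\ell$-Lipschitz functions $G\le F_+$ with $\Delta_h^2G\ge-b\|h\|^2$ for all $h$. It contains $F_-$, and it contains its own pointwise supremum $F$. For fixed $h$, consider
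$$
G(z)=\tfrac12\big(F(z+h)+F(z-h)\big)-\tfrac b2\|h\|^2 .
$$
Averaging translates preserves the Lipschitz and second-difference conditions. The hypothesis on $F_+$ gives $G\le F_+$. Hence $G\in\mathcal S$, so $G\le F$. This shows that $|\Delta_h^2F|\le b\|h\|^2$.

Let $g$ be a mollification of $F$ within uniform distance $\eta$. It is $\ell$-Lipschitz and satisfies $|\nabla^2g[h,h]|\le b\|h\|^2$. Polarization gives $\beta(g)\le2b$. ∎

**Upper bound.** Take weights attaining $\delta=\delta_\varepsilon(f)$, which is at least $1/n$. Define
$$
F_-=\max_{u\in\mathcal D}\Big(f(u)-\frac\varepsilon2-2D_u\Big),\qquad
F_+=\min_{v\in\mathcal D}\Big(f(v)+\frac\varepsilon2+2D_v\Big).
$$
For each pair $u,v$, either $f(u)-f(v)\le\varepsilon$, or Lemma A.2 gives $2(D_u+D_v)\ge1\ge f(u)-f(v)$ everywhere. In both cases the $u$-term is at most the $v$-term. Thus $F_-\le F_+$.

Maxima preserve Lipschitz bounds and lower bounds on second differences. Minima preserve upper bounds on second differences. So Lemma A.3 applies with $\ell=C/\rho$, $b=C\tau/\rho^2$ and $\eta=\varepsilon/2$.

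On $\mathcal D$ we have $F_-\ge f-\varepsilon/2$ and $F_+\le f+\varepsilon/2$. The resulting $g$ therefore satisfies $|g-f|\le\varepsilon$ and $\kappa(g)\le C\tau/\rho^2$. The Boolean statement is the case $\varepsilon=1/4$ of (2). ∎

### A.6 Proof of Theorem 3.7

**Step 1. Bias.** Fix $c$, and let $s'$ be a sampled state with coordinate $c$ set to zero. Integrating over $U_c$ gives $\mathbb E\widehat\Delta_c=\mathbb E[g(e_c+s')-g(s')]$. Therefore
$$
\mathbb E\widehat\Delta_c-\Delta_c=\langle\nabla g(e_c)-\nabla g(0),\mathbb Es'\rangle+\mathbb ER_{e_c}(e_c+s')-\mathbb ER_0(s').
$$
The first term has absolute value at most $\beta p$. Lemma 3.3 bounds each of the others by $C\beta\omega(p)$.

**Step 2. Fluctuations.** By independence of the samples,
$$
\sum_c\operatorname{Var}\widehat\Delta_c\le\frac{\mathbb E\|\nabla g(s^1)-\nabla g(0)\|_2^2}{p^2m}\le\frac{\beta^2}{p^2m}=\beta^2m^{-1/3}.
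$$
So $\mathbb E\max_c|\widehat\Delta_c-\mathbb E\widehat\Delta_c|\le\beta m^{-1/6}$. With Step 1, this proves the upper bound.

**Step 3. Lower bound.** Let $k=4M$. Apply Lemma A.2 to the words $0,e_1,\dots,e_k$, with uniform weights on the first $k$ sites and $\delta=1/k$. Fix a smooth $\phi$ with $\phi(0)=1$ and $\phi=0$ on $[1/4,\infty)$. Put $g_j=a\,\phi(D_{e_j})$, where $a=\beta/(C\log M)$ and $C$ is large enough that $\beta(g_j)\le\beta$.

Then $g_j(e_j)=a$ and $g_j(0)=0$. The closed sets $\{D_{e_j}\le1/4\}$ are disjoint, and $g_j$ and its gradient vanish outside the $j$th set.

Suppose an algorithm has maximum error below $a/2$ with probability at least $2/3$ on each of the functions $0,g_1,\dots,g_k$. Run it on the zero function, and choose $j$ uniformly and independently. It queries the $j$th set with probability at most $M/k=1/4$. If it does not, its run on $g_j$ is identical.

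So with probability at least $2/3-1/4>1/3$, its estimate of $\Delta_j$ on $g_j$ is below $a/2$, although the true value is $a$. This is a contradiction. Hence its expected error on one of these functions is at least $a/6$. ∎

### A.7 Proofs of Corollaries 4.1–4.3

*Corollary 4.1.* Apply (1) at $\bar x$. In part 1, the expected value of $d_{\bar x}$ is at most $p$, and Jensen's inequality applies. In part 2, each such slot has weight at least $\exp(-C\kappa/\varepsilon)$. Part 3 follows from part 1 with $p=k/N$, by permuting the slots uniformly at random.

For sharpness, take a two-letter alphabet and multiply (10), with $n=N$, by $2\varepsilon$. The resulting model is permutation invariant and has $\kappa\le C\varepsilon\log N$. Every slot changes its output by more than $\varepsilon$. ∎

*Corollary 4.2.* Take weights attaining $\delta=\delta_{1/4}(f)=\delta_{3/4}(f)$. By (2), $\log(1/\delta)\le C\kappa$. For each $u$ with $f(u)=1$, use a head whose value at site $c$ is $1\{z_c\ne u_c\}$ and whose logit is
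$$
\log\mu_u(c)+\log(1/\delta)\,1\{z_c\ne u_c\}.
$$
Sites of weight zero are masked. This head outputs zero at $z=u$.

If $f(z)=0$, the sites where $z$ differs from $u$ have $\mu_u$-mass $m\ge\delta$. The head then outputs $(m/\delta)/(m/\delta+1-m)\ge1/2$. So the minimum over heads is zero when $f=1$ and at least $1/2$ when $f=0$. ∎

*Corollary 4.3.* Let $\bar\mu$ be the average of the certificates of the $g_q$ at zero. Jensen's inequality gives the displayed bound. A second application gives the bound for random masks.

A mask with average effect at least $\varepsilon$ has $\bar\mu(S)\ge\gamma:=\exp(-C\kappa/\varepsilon)$. If $|S|\le k$, it meets $\{c:\bar\mu(c)\ge\gamma/k\}$, which has at most $k/\gamma$ elements. ∎

### A.8 Proof of Theorem 4.4

**Step 1. A surrogate with small total influence.** Rescale so that $\kappa=1$. The range of $g$ then has length at most one. By (1), there is $A=\exp(C/\varepsilon)$ such that $d_u(z)\le1/A$ implies $|g(z)-g(u)|\le\varepsilon/2$. On $\{0,1\}^n$, define
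$$
F(z)=\min_{u\in\{0,1\}^n}\big(g(u)+A\,d_u(z)\big).
$$
Taking $u=z$ gives $F\le g$. Treating the cases $d_u(z)\le1/A$ and $d_u(z)>1/A$ separately gives $F\ge g-\varepsilon/2$. Also $\min g\le F\le\max g$.

Let $z^c$ be $z$ with coordinate $c$ flipped. If $u$ attains the minimum at $z$, then $F(z^c)-F(z)\le A\mu_u(c)$. Put $G_c(z)=(F(z)-F(z^c))/2$ and $a_c=\mathbb E|G_c|$. By symmetry, $a_c=\mathbb E(F(Z^c)-F(Z))_+$. Hence $\sum_ca_c\le A$.

**Step 2. Extracting the core.** We follow Friedgut's (1998) argument. The Fourier expansion of $G_c$ consists of the terms of $F$ whose index contains $c$, and $|G_c|\le1$. Therefore
$$
\sum_S|S|\widehat F(S)^2=\sum_c\mathbb EG_c^2\le A.
$$
Set $k=8A/\varepsilon^2$, $\alpha=9^{-k}k^{-2}$ and $P=\{c:a_c\ge\alpha\}$. The Fourier weight on sets with $|S|>k$ is at most $A/k$. By (F3),
$$
\sum_{|S|\le k,\ S\not\subseteq P}\widehat F(S)^2\le3^k\sum_{c\notin P}a_c^{3/2}\le3^kA\sqrt\alpha=A/k .
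$$
So $\psi=\mathbb E[F\mid Z_P]$ is within $\sqrt{2A/k}=\varepsilon/2$ of $F$ in $L^2$, and within $\varepsilon$ of $g$ in $L^1$. Finally, $|P|\le A/\alpha\le\exp\exp(C/\varepsilon)$.

**Step 3. Sharpness.** Use $j$ address gates and $2^j$ data gates, and let $f$ return the addressed data gate. Uniform weights on the address gates and the addressed gate give overlap at least $1/(j+1)$. By Theorem 3.6 and scaling, there is a $g$ with $|g-16\varepsilon f|\le4\varepsilon$ on the Boolean cube and $\kappa(g)\le C\varepsilon\log(j+1)$. Flipping the addressed gate changes $g$ by at least $8\varepsilon$.

If $|P|\le2^{j-1}$, the addressed gate lies outside $P$ with probability at least $1/2$. Pair each such state with the state obtained by flipping that gate. Any $\psi(Z_P)$ has average error at least $4\varepsilon$ on each pair, and so at least $2\varepsilon$ overall.

For large $\kappa/\varepsilon$, we may take $j\ge\exp(\kappa/(C'\varepsilon))$, with $C'$ universal, while keeping $\kappa(g)\le\kappa$. Then $|P|>2^{j-1}$ gives the stated lower bound. ∎
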